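\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{The Optimal Rate of Minibatch Stochastic Gradient Descent\\ for Every Dataset and Every Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch Stochastic Gradient Descent (SGD) converges faster when the minibatches exploit similarities between examples. Zhao and Zhang proved this for stratified sampling on a smooth, strongly convex objective. We determine the best rate that their hypotheses allow. For every dataset, every system of bounds on weighted sums of squared differences between gradients, and every batch size, we give a formula for the number of rounds needed to reach a given accuracy. The upper and lower bounds differ by a universal constant, with no logarithmic factor, and the lower bound holds for all randomized first-order methods. The rate is attained by accelerated SGD with unbiased, nonnegatively weighted minibatches whose distributions are fixed before training. On some datasets these minibatches are smaller by a factor of order $\log n$ than any stratified minibatch with the same variance guarantee.
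\end{abstract}

\section{Introduction}

Minibatch SGD minimizes an average $P$ of $n$ losses by estimating its gradient from $b$ examples at a time. Zhao and Zhang~\cite{ZZ} proposed to draw these examples by stratified sampling. Let $P$ be $H$-strongly convex and $(1/\gamma)$-smooth, with condition number $\kappa=1/(\gamma H)$ and initial gap at most $\Delta$. If the stratified estimator has variance at most $V$, their Theorem~1 bounds the error after $T$ steps by $O((\kappa\Delta+(V/H)\log T)/T)$. Their Theorem~2 yields accuracy $\eps$ in $O((\kappa+\kappa V/(H\eps))\log(\kappa\Delta/\eps))$ steps. To control $V$, they assume that the gradient of the loss is Lipschitz in the example, and they cluster the data. This leaves open how much a given dataset can help when both the sampling rule and the optimizer may be chosen freely.

We answer this question. Let $B(v)$ be the number of examples needed to reproduce the mean gradient with squared error $v$, when the examples and their weights are chosen \emph{after seeing all the gradients}. We prove that the optimal number of rounds of $b$ gradient evaluations is
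\begin{equation}\label{eq:main}
T_b(\eps)\;\asymp\;\sqrt\kappa\int_\eps^\Delta\left\lceil\frac{B(\sqrt\kappa\,Hs)}{b}\right\rceil\frac{ds}{s},
\end{equation}
for all $\kappa\ge4$ and all $\eps$ below a constant multiple of $\Delta$. The constants are universal. The formula holds for each individual dataset under the Lipschitz assumption of~\cite{ZZ}. It also holds under assumptions that come from no metric, such as bounds on a stratified variance or on a Sobolev-type energy.

The proof has two main parts. For the upper bound, we show that one unbiased distribution on minibatches of size $40B(v)$, chosen without seeing any gradient, has variance at most $v$. For the lower bound, we take an arbitrary family of vectors whose mean is hard to approximate and build it into a convex objective. Any method must then solve the approximation problem of order $\sqrt\kappa$ times to reduce its error by a constant factor.

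Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} describes the method and proves~\eqref{eq:main}. Section~\ref{sec:examples} evaluates the formula and compares it with stratified sampling, and Section~\ref{sec:conclusion} discusses its scope.

\section{Related Work}\label{sec:related}

For an unbiased gradient estimator of variance $V$, Ghadimi and Lan~\cite{GL} obtained the optimal count of $O(\sqrt\kappa\log(\Delta/\eps)+V/(H\eps))$ steps. Applied to the stratified estimator, this already improves~\cite{ZZ}. Momentum with noisy gradients~\cite{Nes,KM} and growing batches~\cite{FS} are also well understood, and we claim no novelty for these parts of our method.

A second line of work improves the minibatch itself. Determinantal sampling~\cite{BGL} has variance decaying faster than $1/b$. Tran et al.~\cite{TGBG} reach $b^{-1-2/d}$ for Lipschitz functions of a large sample from a density on $[0,1]^d$, which is the classical rate of stratified quadrature~\cite{Hab}. Jadbabaie, Makur and Shah~\cite{JMS} obtain upper bounds for optimization by interpolating the gradient from virtual examples. These rates are expressed through the dimension and are not claimed to be optimal for a given dataset. Das and Kempe~\cite{DK} study optimality on a given metric space, for averaging a scalar function from one sample.

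The closest general result is due to Scaman et al.~\cite{SELM}. They bound the minimax optimization error above and below by errors of estimating a mean over a class of gradient fields, including the Lipschitz class. Their examples are drawn in advance by the oracle, and their bounds for independent samples differ by a factor of order $\kappa$. In our setting the method chooses the examples, and~\eqref{eq:main} is tight in all parameters. Variance reduction methods~\cite{JZ,AYS} and the corresponding lower bounds~\cite{WS,PTJ} concern individually smooth losses. Neither the theorems of~\cite{ZZ} nor ours make that assumption.

Our proofs borrow several ideas. Lemma~\ref{lem:subspace} uses a regularized form of Lewis's determinant argument~\cite{Lew}, and a tensor square in the spirit of the quadrature lower bounds of~\cite{HKNV}. Lemma~\ref{lem:round} adapts the cube method of balanced sampling~\cite{DT} and Bansal's sub-isotropic rounding~\cite{Ban}. Randomly rotated chains come from~\cite{WS,CDHS}, links that are revealed only with small probability from~\cite{ACDFSW}, and the masking of a link by a norm-like function from~\cite{BJLLS}. Our contribution to this technique is a way to slow a convex chain by an \emph{arbitrary} hard family of vectors, with no orthogonality or sparsity assumption on the family.

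\section{Minibatch SGD with Balanced Sampling}\label{sec:main}

\subsection{Preliminaries}

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We use the following minimax theorem~\cite{Sion}: for a bilinear function on a product of two convex subsets of Euclidean spaces, one of which is compact, the infimum and the supremum may be exchanged.

Fix probabilities $p_1,\dots,p_n>0$. A \emph{field} is a list $f=(f_1,\dots,f_n)$ of vectors in a Euclidean space of any finite dimension, and its mean is $\bar f=\sum_ip_if_i$.

\begin{definition}
A \emph{variation model} is a nonempty bounded set $\mathcal W$ of symmetric $n\times n$ matrices with nonnegative entries. It defines the seminorm
\begin{equation}\label{eq:seminorm}
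[f]=\sup_{W\in\mathcal W}\Big(\sum_{i,j}W_{ij}\|f_i-f_j\|^2\Big)^{1/2}.
\end{equation}
A field is \emph{admissible} if $[f]\le1$. The \emph{groups} of the model are the connected components of the graph that joins $i$ to $j$ whenever $W_{ij}>0$ for some $W\in\mathcal W$.
\end{definition}

\begin{definition}
For $v>0$, let $B(v)$ be the least $k\ge1$ with the following property. For every admissible $f$ there is $a\in\R^n$ with at most $k$ nonzero entries such that
\[
\sum_ia_i=1\qquad\text{and}\qquad\Big\|\sum_ia_if_i-\bar f\Big\|^2\le v .
\]
\end{definition}

The weights may be negative and may depend on $f$. The function $B$ is nonincreasing and at most $n$. It is also at least the number of groups. Indeed, a field that is constant on each group is admissible, and if its values are long orthogonal vectors then no group can be omitted.

\subsection{Problem Setting}

An \emph{instance} consists of differentiable functions $\phi_1,\dots,\phi_n$ on a Euclidean space of any finite dimension such that
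\begin{itemize}
\item $P=\sum_ip_i\phi_i$ is $H$-strongly convex and has a $(1/\gamma)$-Lipschitz gradient;
\item $P(0)-P(\w^*)\le\Delta$, where $\w^*$ minimizes $P$;
\item the field $(\nabla\phi_i(\w))_{i\le n}$ is admissible for every $\w$.
\end{itemize}

Both forms of the assumption in~\cite{ZZ} are covered. The first is the Lipschitz condition
\[
\|\nabla\phi_i(\w)-\nabla\phi_j(\w)\|\le L\|\x_i-\x_j\|\qquad\text{whenever the labels $y_i$ and $y_j$ agree.}
\]
Here we merge identical examples, let $p_i$ be their frequencies, and use one matrix $W$ for each pair. The groups are the classes. The second is a bound $V$ on the variance of a stratified estimator with strata $C_l$ and sample sizes $b_l$. That variance is $\frac1{2n^2}\sum_l\frac1{b_l}\sum_{i,j\in C_l}\|f_i-f_j\|^2$, so one matrix suffices. H\"older conditions in any metric, graph energies, and intersections of such conditions are variation models too.

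A method knows $p$, $\mathcal W$, $H$, $\gamma$ and $\Delta$, and it may be randomized. In each \emph{round} it chooses at most $b$ pairs $(i,\w)$, based on the earlier rounds, and receives $\phi_i(\w)$ and $\nabla\phi_i(\w)$ for each pair. Let $T_b(\eps)$ be the least number of rounds in which some method outputs $\w$ with $\E P(\w)-P(\w^*)\le\eps$ on every instance. In particular, $T_1(\eps)$ is the optimal number of gradient evaluations. We abbreviate the right side of~\eqref{eq:main} by
\[
I_b(\eps)=\sqrt\kappa\int_\eps^\Delta N(s)\,\frac{ds}s,\qquad N(s)=\big\lceil B(\sqrt\kappa Hs)/b\big\rceil .
\]

\subsection{Algorithm}

We describe a minibatch by a vector of weights, and evaluate only the gradients with nonzero weight.

\begin{definition}
A random probability vector $a\in\R^n$ is \emph{$v$-balanced} if it has at most $40B(v)$ nonzero entries, $\E a=p$, and $\E\|\sum_ia_if_i-\bar f\|^2\le v$ for every admissible $f$.
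\end{definition}

Theorem~\ref{thm:design} shows that such a vector always exists. Its distribution depends only on $p$, $\mathcal W$ and $v$, so it can be fixed before training, like the clusters of~\cite{ZZ}. Algorithm~\ref{alg} uses these minibatches in Nesterov's method. A step that needs $k$ gradients is carried out in $\lceil k/b\rceil$ rounds. The iterates depend on neither $b$ nor $\eps$.

\begin{algorithm}[htbp]
\caption{Accelerated SGD with Balanced Sampling}\label{alg}
\begin{algorithmic}
\STATE {\bf Input}: $H$, $\gamma$, $\Delta$.
\STATE {\bf Initialize}: $\w_0=\m_0=0$ and $\alpha=1/\sqrt\kappa$.
\FOR{$t=0,1,2,\ldots$}
\STATE Draw an independent $v_t$-balanced vector $a$, where $v_t=\sqrt\kappa H\Delta(1-\alpha/2)^t$;
\STATE $\uu_t=(\w_t+\alpha\m_t)/(1+\alpha)$ and $\g_t=\sum_ia_i\nabla\phi_i(\uu_t)$;
\STATE $\w_{t+1}=\uu_t-\gamma\g_t$ and $\m_{t+1}=(1-\alpha)\m_t+\alpha\uu_t-(\alpha/H)\g_t$;
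\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{The upper bound}

We first show that every admissible field lies close to a subspace of dimension comparable to $B(v)$.

\begin{lemma}\label{lem:subspace}
Let $k=B(v)$ and let $f$ be admissible. There is a subspace $U$ with
\begin{equation}\label{eq:subspace}
\dim U\le2k\qquad\text{and}\qquad\sum_ip_i\dist(f_i,U)\le4\sqrt{kv}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=2\sqrt{v/k}$. Let $A$ minimize
\[
\sum_ip_i(f_i^\top Af_i)^{1/2}-\frac\lambda2\log\det A\qquad\text{over }0\prec A\preceq I .
\]
A minimizer exists because the objective diverges as $A$ becomes singular. Set $u_i=A^{1/2}f_i$ and $M=\sum_ip_iu_iu_i^\top/\|u_i\|$, reading $0/0$ as $0$. The gradient of the objective at $A$ is $G=\frac12A^{-1/2}(M-\lambda I)A^{-1/2}$.

Every negative semidefinite direction is feasible, so $G\preceq0$. The direction $I-A$ is feasible, so $\tr G(I-A)\ge0$, and hence $G(I-A)=0$. Therefore $M\preceq\lambda I$, and $M$ acts as $\lambda I$ on the range $U$ of $I-A$. Since $A$ is the identity on $U^\perp$, we also have $\dist(f_i,U)\le\|u_i\|$. Thus
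\[
\lambda\dim U\le\tr M\qquad\text{and}\qquad\sum_ip_i\dist(f_i,U)\le\tr M,
\]
and it suffices to prove $\tr M\le4\sqrt{kv}$.

Consider the field $F_i=2^{-1/2}\big(u_iu_i^\top/\|u_i\|,\ \|u_i\|/\sqrt k\big)$, with the Frobenius norm on the first component. If $u_i$ and $u_j$ have lengths $s,s'$ and the cosine of their angle is $c$, then
\[
2\|F_i-F_j\|^2=(1+\tfrac1k)(s-s')^2+2ss'(1-c^2)\le2(s-s')^2+4ss'(1-c)=2\|u_i-u_j\|^2 .
\]
Hence $\|F_i-F_j\|\le\|f_i-f_j\|$, and $F$ is admissible. Applying the definition of $B(v)$ to $F$ gives a symmetric matrix $Z$ of rank at most $k$ with
\[
\|Z-M\|_F^2+(\tr Z-\tr M)^2/k\le2v .
\]
Let $\Pi$ project onto the range of $Z$. Then $\tr Z=\tr\Pi M+\tr\Pi(Z-M)\le k\lambda+\sqrt k\|Z-M\|_F$. By Cauchy--Schwarz,
\[
\tr M\le k\lambda+\sqrt k\,\|Z-M\|_F+|\tr Z-\tr M|\le k\lambda+2\sqrt{kv}=4\sqrt{kv}.\qedhere
\]
\end{proof}

The next lemma turns such a subspace into an unbiased minibatch for one known field.

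\begin{lemma}\label{lem:round}
Let $k$ be an integer no smaller than the number of groups, and let $f$ and $U$ satisfy~\eqref{eq:subspace}. There is a random probability vector $a$ with at most $40k$ nonzero entries and the same group sums as $p$, such that $\E a=p$ and $\E\|\sum_ia_if_i-\bar f\|^2\le v$.
\end{lemma}

\begin{proof}
Let $r_i=f_i-\Pi_Uf_i$, $\omega=\sum_ip_i\|r_i\|$ and $\tau=\frac18\sqrt{v/k}$. Start from $a=p$. Call $i$ \emph{live} if $a_i>0$ and $a_i\|r_i\|<\tau$.

Suppose there are $l>8k$ live indices. Consider the vectors $x$ supported on them that sum to zero on each group and satisfy $\sum_ix_i\Pi_Uf_i=0$ and $\sum_ix_i\|r_i\|=0$. These are at most $4k$ linear constraints, so the solutions form a space of dimension at least $l/2$. Some nonzero solution satisfies
\begin{equation}\label{eq:direction}
\Big\|\sum_ix_ir_i\Big\|^2\le2\sum_ix_i^2\|r_i\|^2 .
\end{equation}
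Otherwise $x\mapsto(x_i\|r_i\|)_i$ would be injective on this space, and the Gram matrix of the live vectors $r_i/\|r_i\|$ would have at least $l/2$ eigenvalues above $2$. This is impossible, since its trace is at most $l$.

The points of the line $a+\R x$ whose live coordinates satisfy $a_i\ge0$ and $a_i\|r_i\|\le\tau$ form a segment with $a$ in its interior. The segment is bounded because $x$ has entries of both signs. Move to a random endpoint, with probabilities that preserve the mean, and repeat. Each move removes a live index, so after at most $n$ moves at most $8k$ indices are live. The sum $\sum_ia_i\|r_i\|=\omega$ is conserved, so at most $\omega/\tau\le32k$ other indices have positive weight.

The weights form a martingale. Orthogonality of its increments and~\eqref{eq:direction} give
\[
\E\Big\|\sum_i(a_i-p_i)f_i\Big\|^2=\E\Big\|\sum_i(a_i-p_i)r_i\Big\|^2\le2\sum_i\operatorname{Var}(a_i\|r_i\|).
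\]
An index that ever moves ends with $0\le a_i\|r_i\|\le\tau$, so its term is at most $\tau p_i\|r_i\|$. The right side is therefore at most $2\tau\omega\le v$.
\end{proof}

The dependence on the field can now be removed.

\begin{thm}\label{thm:design}
For every variation model and every $v>0$, a $v$-balanced random vector exists.
\end{thm}

\begin{proof}
Consider all random probability vectors with mean $p$, the same group sums as $p$, and at most $40B(v)$ nonzero entries. Their covariance matrices form a compact convex set $\mathcal S$. For these vectors, subtracting the group means from a field changes neither the estimation error nor the seminorm.

Let $\mathcal K$ be the set of Gram matrices of admissible fields whose group means are zero. It is defined by linear constraints on a positive semidefinite matrix, so it is closed and convex. It is bounded because each group is connected. The variance for $\Sigma\in\mathcal S$ and $K\in\mathcal K$ is $\tr\Sigma K$. Lemmas~\ref{lem:subspace} and~\ref{lem:round} show that $\max_K\min_\Sigma\tr\Sigma K\le v$. The minimax theorem gives a single $\Sigma$ that works for all $K$.
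\end{proof}

The average of $j$ independent $v$-balanced vectors has variance at most $v/j$. It follows that
\begin{equation}\label{eq:doubling}
B(v/j)\le40jB(v)\qquad\text{and}\qquad N(s/j)\le40jN(s)\qquad(j=1,2,\dots).
\end{equation}
This allows us to pass between sums and integrals.

\begin{lemma}\label{lem:sum}
Let $s_t=\Delta\varrho^t$ with $\log(1/\varrho)\asymp1/\sqrt\kappa$. If $s_K\asymp\eps$ and $s_K,\eps\le\Delta/2$, then $\sum_{t=0}^{K-1}N(s_t)\asymp I_b(\eps)$.
\end{lemma}

\begin{proof}
By monotonicity and~\eqref{eq:doubling}, $N$ varies by a bounded factor on any interval whose endpoints have a bounded ratio. Thus $N(s_t)\asymp\sqrt\kappa\int_{s_{t+1}}^{s_t}N(s)\,ds/s$, and the sum is comparable to $I_b(s_K)$. Let $s'=\max(s_K,\eps)$. For the same reason, the integral between $s_K$ and $\eps$ is at most a constant times the integral over $[s',2s']$, which is a part of both $I_b(s_K)$ and $I_b(\eps)$.
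\end{proof}

\begin{thm}\label{thm:upper}
On every instance and for all $t\ge0$, Algorithm~\ref{alg} satisfies
\[
\E P(\w_t)-P(\w^*)\le2\Delta\Big(1-\frac1{2\sqrt\kappa}\Big)^t .
\]
For every $b\ge1$ and $0<\eps\le\Delta/2$, it reaches accuracy $\eps$ in $O(I_b(\eps))$ rounds.
\end{thm}

\begin{proof}
We use the standard potential $\Psi_t=P(\w_t)-P(\w^*)+\frac H2\|\m_t-\w^*\|^2$; see~\cite{Nes,KM}. Condition on the first $t$ steps and write $\nabla=\nabla P(\uu_t)$. Then $\E\g_t=\nabla$ and $\E\|\g_t\|^2\le\|\nabla\|^2+v_t$. Smoothness gives
\[
\E P(\w_{t+1})\le P(\uu_t)-\tfrac\gamma2\|\nabla\|^2+\tfrac\gamma2v_t .
\]
Using $\alpha^2/H=\gamma$, $\alpha(\m_t-\uu_t)=\uu_t-\w_t$ and convexity of the squared norm, we get
\begin{align*}
\tfrac H2\E\|\m_{t+1}-\w^*\|^2\le{}&(1-\alpha)\tfrac H2\|\m_t-\w^*\|^2+\alpha\tfrac H2\|\uu_t-\w^*\|^2\\
&+\alpha\ip{\nabla}{\w^*-\uu_t}+(1-\alpha)\ip{\nabla}{\w_t-\uu_t}+\tfrac\gamma2(\|\nabla\|^2+v_t).
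\end{align*}
Add the two inequalities. Strong convexity between $\uu_t$ and $\w^*$, and convexity between $\uu_t$ and $\w_t$, give
\[
\E\Psi_{t+1}\le(1-\alpha)\Psi_t+\gamma v_t=(1-\alpha)\Psi_t+\alpha\Delta(1-\alpha/2)^t .
\]
Since $\Psi_0\le2\Delta$, induction gives $\E\Psi_t\le2s_t$, where $s_t=\Delta(1-\alpha/2)^t$. Step $t$ takes at most $40N(s_t)$ rounds. Stop at the first $K$ with $2s_K\le\eps$ and apply Lemma~\ref{lem:sum}.
\end{proof}

\subsubsection{The lower bound}

The hard objective is a chain of blocks, each containing a hidden direction. Two lemmas prepare its construction. The first gives a convex link that ignores the next block as long as the current block is poorly aligned with its hidden direction $e$.

Fix a convex $C^\infty$ function $h$ with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[1,\infty)$. Then $0\le h'\le1$ and $s-1\le h(s)\le\max(s,0)$. For a unit vector $e\in\R^{n+1}$ and $z,z'\in\R^{n+1}$, put
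\begin{gather*}
X=\ip e{z-z'}-4,\qquad Y=\sqrt{1+\|z\|^2}-\ip ez-2,\\
\Lambda(z,z')=h(Y)+h(X-h(Y)),\qquad\lambda_1=h'(X-h(Y)),\qquad\lambda_2=(1-\lambda_1)h'(Y).
\end{gather*}

\begin{lemma}\label{lem:link}
The function $\Lambda$ is nonnegative and convex, and $\|\nabla^2\Lambda\|\le C_1$ for a universal $C_1$. The functions $\lambda_1,\lambda_2$ take values in $[0,1]$ and have bounded gradients, and
\[
\nabla_z\Lambda=(\lambda_1-\lambda_2)e+\frac{\lambda_2z}{\sqrt{1+\|z\|^2}},\qquad\nabla_{z'}\Lambda=-\lambda_1e .
\]
Moreover:
\begin{itemize}
\item[(a)] if $\|z\|,\|z'\|\le\frac12$, then $\Lambda=\lambda_1=\lambda_2=0$;
\item[(b)] if $z$ is within $\frac14$ of the cone $\{u:2|\ip eu|\le\|u\|\}$ and $\|z'\|\le\frac14$, then $\Lambda=h(Y)$ and $\lambda_1=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $(x,y)\mapsto y+h(x-y)$ is convex and nondecreasing in $y$. Since $X$ is affine and $h(Y)$ is convex, $\Lambda$ is convex. The first and second derivatives of $X$, $Y$ and $h$ are universally bounded, so the claims about derivatives follow from the chain rule. In case (a), both $X$ and $Y$ are negative. In case (b), we have $2\ip ez-\|z\|\le\frac34$, and so
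\[
X-h(Y)\le X-Y+1\le2\ip ez-\|z\|+\tfrac14-1\le0.\qedhere
\]
\end{proof}

The second lemma gives a small perturbation of the identity. Composing a function with it confines the gradient to a subspace whenever the argument is near that subspace.

\begin{lemma}\label{lem:collapse}
Let $\mathcal E$ be a finite family of subspaces of $\R^{n+1}$, and let $\eta>0$. There are a $C^\infty$ map $\pi:\R^{n+1}\to\R^{n+1}$ and a number $\sigma>0$ such that, for all $z$,
\begin{equation}\label{eq:collapse}
\|\pi(z)-z\|\le\eta,\qquad\|D\pi(z)\|\le1+\eta,\qquad\|D\pi(z)^\top z-z\|\le\eta,
\end{equation}
and the range of $D\pi(z)^\top$ lies in $E$ whenever $E\in\mathcal E$ and $\dist(z,E)<\sigma$.
\end{lemma}

\begin{proof}
Close $\mathcal E$ under intersections and list its members $E_1,E_2,\dots$ in order of nondecreasing dimension. We prove the claim for $E_1,\dots,E_j$ and all $\eta$ by induction on $j$. For $j=0$ the identity works. Let $(\pi,\sigma)$ work for $E_1,\dots,E_{j-1}$ with a small tolerance $\eta'\le1$.

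Choose a smooth nondecreasing function $\zeta$ that is $0$ near $0$, is $1$ on $[1,\infty)$, and satisfies $s\zeta'(s)\le\eta'$. This is possible because $\int_0^1ds/s$ diverges. Write $z^\perp=z-\Pi_{E_j}z$, and for a small $\delta\in(0,\sigma)$ set
\[
c(z)=\Pi_{E_j}z+\zeta(\|z^\perp\|/\delta)\,z^\perp .
\]
The matrix $Dc(z)$ is symmetric and acts as the identity on $E_j$. Also $\|Dc(z)\|\le1+\eta'$, $\|c(z)-z\|\le\delta$ and $\|Dc(z)z-z\|\le\delta$. By the chain rule, $\pi\circ c$ satisfies~\eqref{eq:collapse} with tolerance $O(\eta'+\delta)$, which we can make smaller than $\eta$.

It remains to check the range of $Dc(z)D\pi(c(z))^\top$. Sufficiently near $E_j$ we have $Dc=\Pi_{E_j}$, as required. Now let $l<j$ and $\dist(z,E_l)<\delta$. If $\|z^\perp\|>\delta$, then $c$ is the identity near $z$ and the induction hypothesis applies. Otherwise $z$ is within $C\delta$ of $F=E_j\cap E_l$, where $C$ depends only on the family. Since $\dim F<\dim E_j$, the subspace $F$ comes before $E_j$ in the list. For small $\delta$, the range of $D\pi(c(z))^\top$ therefore lies in $F$. As $Dc(z)$ fixes every vector of $F$ and $F\subseteq E_l$, the induction is complete.
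\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
There are universal constants $c_0,c,C>0$ such that, for every $p$, every variation model, every $\kappa\ge4$, every $b\ge1$ and every $0<\eps\le c_0\Delta$,
\[
c\,I_b(\eps)\le T_b(\eps)\le C\,I_b(\eps).
\]
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we construct a random instance on which every method with too few rounds has expected error above $\eps$.

\medskip\noindent\emph{Step 1: the chain.}
Define $q\in(0,1)$ by $q/(1-q)^2=\kappa/(80C_1)$. Since $\kappa\ge4$, the number $q$ is bounded below by a positive universal constant, and $1-q\asymp\log(1/q)\asymp1/\sqrt\kappa$. Put $s_t=\Delta q^{2t}$, and let $K$ be the largest integer with $s_{K+1}>256\eps$. For small $c_0$ we have $s_K\asymp\eps$ and $s_K\le\Delta/2$, so $K\ge1$. For $0\le t\le2K$ set
\[
r_t=q^t\sqrt{\frac{(1-q)\Delta}{2H}},\qquad\delta_t=\frac{(1-q)r_t}5,\qquad G_t=2H\sum_{j=t+1}^{2K}r_j\le\frac{2Hqr_t}{1-q},
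\]
and let $\tau=\delta_{2K}/4$. For $z=(z_1,\dots,z_{2K})$ with blocks in $\R^{n+1}$, and with $z_0=r_0e$ fixed, define
\[
Q(z)=\sum_{t=0}^{2K-1}G_t\delta_t\,\Lambda(z_t/\delta_t,\ z_{t+1}/\delta_t).
\]
This function is nonnegative, convex and Lipschitz. Each block appears in at most two terms, so $\|\nabla^2Q\|\le2C_1\max_tG_t/\delta_t\le H\kappa/4$. Only the first term is nonzero at the origin, so $Q(0)\le G_0r_0\le\Delta$.

The gradient formulas of Lemma~\ref{lem:link} express the gradient in block $t$ as
\begin{equation}\label{eq:gradQ}
\nabla_tQ(z)=\mu_t(z)e+\mu_t'(z)z_t,\qquad\mu_t=G_t(\lambda_1^{(t)}-\lambda_2^{(t)})-G_{t-1}\lambda_1^{(t-1)},
\end{equation}
where superscripts indicate the term of $Q$, and $G_{2K}=0$. Here $|\mu_t|\le2G_{t-1}$, and both $\nabla\mu_t$ and the scalar $\mu_t'$ are bounded. At $z^*=(r_te)_t$, every term has $X=1$ and $Y<0$. Hence
\begin{equation}\label{eq:opt}
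\nabla_tQ(z^*)=(G_t-G_{t-1})e=-2Hr_te .
\end{equation}

\medskip\noindent\emph{Step 2: a hard field for each block.}
For $1\le t\le2K$, let $k_t=B((48G_{t-1})^2)$ and $N_t=\lceil k_t/b\rceil$. We have $G_{t-1}^2\le2Hs_{t-1}/(1-q)\lesssim\sqrt\kappa Hs_{t-1}$. Thus~\eqref{eq:doubling} and Lemma~\ref{lem:sum} give
\begin{equation}\label{eq:total}
\bar N:=\sum_{t=1}^KN_t\gtrsim I_b(\eps).
\end{equation}
By the minimality of $k_t$, there is an admissible field $f$ such that every affine combination of fewer than $k_t$ of its vectors is farther than $48G_{t-1}$ from $\bar f$. If $k_t=1$, take $f=0$. Let $\xi_{t,i}=(f_i-\bar f)/(24G_{t-1})$, with the span of these vectors embedded isometrically in $e^\perp$. Then
\[
\sum_ip_i\xi_{t,i}=0\qquad\text{and}\qquad[\xi_t]\le\frac1{24G_{t-1}} .
\]
For $S\subseteq\{1,\dots,n\}$, let $E_{t,S}$ be the span of $\{e+\xi_{t,i}:i\in S\}$. If $|S|<k_t$ and $u=\sum_{i\in S}x_i(e+\xi_{t,i})$, then
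\[
\|u\|\ge\Big\|\sum_{i\in S}x_i\xi_{t,i}\Big\|\ge2\Big|\sum_{i\in S}x_i\Big|=2|\ip eu| .
\]
So in this case $E_{t,S}$ lies in the cone of Lemma~\ref{lem:link}(b).

\medskip\noindent\emph{Step 3: splitting the chain into components.}
Apply Lemma~\ref{lem:collapse} to all the subspaces $E_{t,S}$, which include $\{0\}$, with a tolerance $\eta\le\min(1,\tau/2)$ to be chosen. We may assume $\sigma\le\eta$. From now on, constants in $O(\cdot)$ may depend on the model and on Steps 1 and 2, but on no later choice and not on the argument $z$ or $\w$.

Write $\hat z_t=\pi(z_t)$ and $z^{[t]}=(z_1,\dots,z_t,\hat z_{t+1},\dots,\hat z_{2K})$. Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
\[
\chi_t(z)=\prod_{j>t}\theta(\|z_j\|/\tau),\qquad R_t(z)=Q(z^{[t]})-Q(z^{[t-1]})-\mu_t(\hat z)\ip e{z_t-\hat z_t}.
\]
Let $J_1,\dots,J_{2K}$ be independent and uniform on $\{1,\dots,n\}$, and put
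\begin{equation}\label{eq:psi}
\psi_i(z)=Q(z)+\sum_{t=1}^{2K}\chi_t(\hat z)\left[\mu_t(\hat z)\ip{\xi_{t,i}}{z_t-\hat z_t}+\Big(\frac{\mathbf 1\{i=J_t\}}{p_i}-1\Big)R_t(z)\right].
\end{equation}
Then $\sum_ip_i\psi_i=Q$. The first term in the brackets disguises $e$ as $e+\xi_{t,i}$. The second moves the small remainder, which would reveal $e$, into the single component $J_t$.

We claim that $R_t=O(\eta)$ and $\nabla R_t=O(\eta)$. The first bound holds because $Q$ is Lipschitz and $\mu_t$ is bounded. For the second, the points $z^{[t]}$ and $z^{[t-1]}$ are within $O(\eta)$ of $\hat z$, and $\nabla^2Q$, $\nabla\mu_t$ and $D\pi$ are bounded. So the gradient of $R_t$ in each block other than $t$ is $O(\eta)$. In block $t$, by~\eqref{eq:gradQ} and~\eqref{eq:collapse},
\begin{align*}
\nabla_tR_t(z)&=(I-D\pi(z_t))^\top\big(\nabla_tQ(\hat z)-\mu_t(\hat z)e\big)+O(\eta)\\
&=\mu_t'(\hat z)(I-D\pi(z_t))^\top z_t+O(\eta)=O(\eta).
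\end{align*}
It follows that $\psi_i=Q+O(\eta)$ and
\[
\nabla_t\psi_i(z)=\nabla_tQ(z)+\chi_t(\hat z)\mu_t(\hat z)(I-D\pi(z_t))^\top\xi_{t,i}+O(\eta).
\]
If $\chi_t(\hat z)\ne0$, then $\|\hat z_j\|\le2\tau$ for all $j>t$, and Lemma~\ref{lem:link}(a) gives $\mu_j(\hat z)=0$ for $j\ge t+2$. So $\chi_t(\hat z)\mu_t(\hat z)$ is nonzero for at most two values of $t$. Each of them contributes at most $2G_{t-1}\cdot3\cdot[\xi_t]\le\frac14$ to the seminorm. Since $\mathcal W$ is bounded, we obtain
\begin{equation}\label{eq:adm}
\big[(\nabla\psi_i(z))_i\big]\le\tfrac12+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 4: the instance.}
Let $U_1,\dots,U_{2K}$ be independent, uniformly random linear isometries from $\R^{n+1}$ into $\R^D$, independent of the $J_t$. Let $U$ be their direct sum. For $\w\in\R^{2KD}$ set
\[
\phi_i(\w)=\theta(\|\w\|/\rho)\,\psi_i(U^\top\w)+H\|\w\|^2,\qquad\text{so that}\qquad P(\w)=\theta(\|\w\|/\rho)\,Q(U^\top\w)+H\|\w\|^2 .
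\]
Since $Q$ is Lipschitz, the terms of $\nabla^2P$ that contain a derivative of $\theta$ have norm $O(1/\rho)$ for $\rho\ge1$. Choose $\rho>\max(1,\|z^*\|)$ so that their sum has norm at most $H$. Then
\[
HI\preceq\nabla^2P\preceq(3+\kappa/4)HI\preceq I/\gamma .
\]
By~\eqref{eq:opt}, the minimizer is $\w^*=Uz^*$, and $P(0)-P(\w^*)\le Q(0)\le\Delta$. By~\eqref{eq:adm} and $\psi_i=Q+O(\eta)$, the field $(\nabla\phi_i(\w))_i$ has seminorm at most $\frac12+O(\eta)$. Fix $\eta$ so that this is at most $1$. We now have a valid instance for every $D\ge n+1$ and every outcome of $U$ and the $J_t$.

\medskip\noindent\emph{Step 5: what one query reveals.}
A \emph{state} is a pair $(t,S)$ with $t\le K+1$ and $|S|<k_t$. Its subspace is
\[
\mathbf E(t,S)=(\R^{n+1})^{t-1}\times E_{t,S}\times\{0\}^{2K-t},
\]
and its \emph{tube} is the open $\sigma$-neighborhood of that subspace. For $t\le K$ we claim that, on the tube,
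\begin{itemize}
\item[(i)] the terms of~\eqref{eq:psi} with index above $t$ vanish, and $\nabla_j\psi_i=0$ for $j>t$;
\item[(ii)] if $i\ne J_t$, then $\nabla_t\psi_i\in E_{t,S\cup\{i\}}$.
\end{itemize}

Let $z$ be in the tube. In each of $z$, $\hat z$ and the $z^{[j]}$, block $t$ is within $\tau$ of $E_{t,S}$ and all later blocks have norm at most $\tau$. By Step 2 and Lemma~\ref{lem:link}(a) and (b), at such points $Q$ does not depend on the blocks after $t$, and $\mu_j=0$ for $j>t$. Hence the terms with index above $t$ vanish, and $Q(z)=Q(z^{[t]})$. What remains of $\psi_i$ depends on a block $j>t$ only through $\pi(z_j)$. Since $\|z_j\|<\sigma$, we have $D\pi(z_j)=0$. This proves (i).

For (ii), note that $\chi_t(\hat z)=1$. When $i\ne J_t$, the sum of $Q(z)$ and term $t$ of~\eqref{eq:psi} is therefore
\[
Q(z^{[t-1]})+\mu_t(\hat z)\ip{e+\xi_{t,i}}{z_t-\hat z_t}.
\]
This expression, and all earlier terms, depend on $z_t$ only through $\pi(z_t)$ and $\ip{e+\xi_{t,i}}{z_t}$. The range of $D\pi(z_t)^\top$ lies in $E_{t,S}$, so (ii) follows.

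\medskip\noindent\emph{Step 6: a simulated run.}
Fix a method that uses $T\le\bar N/4$ rounds. We run it against a simulated oracle that starts in state $(1,\emptyset)$. The rounds that begin in a state $(t,\cdot)$ form \emph{phase} $t$, and the simulation stops when phase $K$ ends.

Suppose that a round begins in state $(t,S)$ and queries the set of indices $S'$. If $J_t\in S'$, or if this is round $N_t$ of the phase, the new state is $(t+1,\emptyset)$. Otherwise it is $(t,S\cup S')$, which is a state because $(N_t-1)b<k_t$. Let $\Pi$ project onto the subspace of the new state, and let $\tilde\psi_i$ be~\eqref{eq:psi} without the terms of index above $t$. The simulated oracle returns the value and gradient of
\[
\theta(\|\w\|/\rho)\,\tilde\psi_i(\Pi U^\top\w)+H\|\w\|^2 .
\]
This answer is correct if $\|\w\|>2\rho$. It is also correct if $U^\top\w$ lies in the tube of the old state. Indeed, that tube is open and convex, and $\Pi$ maps it into itself. By Step 5, $\psi_i=\tilde\psi_i$ on it and $\nabla\psi_i$ lies in the range of $\Pi$, so $\psi_i=\tilde\psi_i\circ\Pi$ on it.

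Condition on the randomness of the method and on all the $J_t$. The simulated answers depend on $U$ only through its restriction to the current subspace $\mathbf E$, and each enlargement of $\mathbf E$ is determined by the earlier answers. By rotation invariance and induction, given this restriction, the rest of each $U_j$ is a uniformly random isometry into the orthogonal complement of its known range. Hence every query $\w$ with $\|\w\|\le2\rho$ satisfies, conditionally,
\[
\E\dist(U^\top\w,\mathbf E)^2\le\frac{4\rho^2(n+1)}{D-n-1}.
\]
The same holds for the output. The numbers $\rho$ and $\sigma$ do not depend on $D$, and there are at most $bT+1$ such points. By Markov's inequality we can choose $D$ so that, with probability at least $11/12$, all such points produced before the simulation stops lie in their tubes. On this event the real and simulated runs agree until the simulation stops.

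\medskip\noindent\emph{Step 7: the length of the phases.}
To define all $K$ phases, let the method continue with arbitrary queries after round $T$. Condition on everything except $J_t$. The simulated run does not depend on $J_t$ until that index is queried during phase $t$. So for $j\le N_t$, phase $t$ lasts at least $j$ rounds with probability at least $1-(j-1)b/n$. Since $(N_t-1)b<k_t\le n$, its expected length is at least
\[
N_t-\frac{bN_t(N_t-1)}{2n}\ge\frac{N_t}2 .
\]
The total length of the phases is at most $\bar N$ and has mean at least $\bar N/2$. It therefore exceeds $\bar N/4\ge T$ with probability at least $1/3$.

Combine this with Step 6. With probability at least $1/4$, the output $\w$ of the real run either has $\|\w\|>2\rho$, or has $\|(U^\top\w)_j\|\le\sigma\le r_j/2$ for all $j>K$. In the first case $\|\w-\w^*\|\ge\|z^*\|$. In both cases,
\[
P(\w)-P(\w^*)\ge\frac H2\|\w-\w^*\|^2\ge\frac H8\sum_{j=K+1}^{2K}r_j^2=\frac{s_{K+1}(1-q^{2K})}{16(1+q)}\ge\frac{s_{K+1}}{64}>4\eps .
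\]
The expected error thus exceeds $\eps$ on some fixed instance. Hence $T_b(\eps)>\bar N/4$, and~\eqref{eq:total} completes the proof.
\end{proof}

In the Lipschitz model, the hard instance comes from a loss that is defined at every $\x$, as in~\cite{ZZ}. The function~\eqref{eq:psi} depends on $i$ only through $\xi_{t,i}$ and $\mathbf 1\{i=J_t\}/p_i$, and it is affine in both. For each label, extend the first with the same Lipschitz constant by Kirszbraun's theorem, and the second by any bounded Lipschitz function. For small $\eta$, the estimates of Steps 3 and 4 then show that the gradient is $L$-Lipschitz in $\x$ everywhere.

\subsubsection{Higher-order assumptions}

Bounds on higher-order differences of the gradients need not have the form~\eqref{eq:seminorm}. To cover them, define a \emph{quadratic model} by $[f]^2=\sup_{A\in\mathcal A}\sum_{i,j}A_{ij}\ip{f_i}{f_j}$, where $\mathcal A$ is any nonempty bounded set of positive semidefinite matrices with $A\mathbf 1=0$. The formula remains valid whenever $B$ grows polynomially more slowly than the Monte Carlo rate $1/v$.

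\begin{thm}\label{thm:quadratic}
Suppose that a quadratic model satisfies $B(2^{-j}v)\le\Gamma2^{\nu j}B(v)$ for all $v>0$ and all integers $j\ge0$, where $0\le\nu<1$. Then Theorem~\ref{thm:main} holds for this model, with $c$ and $C$ depending only on $\Gamma$ and $\nu$.
\end{thm}

\begin{proof}
The hypothesis replaces~\eqref{eq:doubling}. Beyond that, the lower bound used only that $[\cdot]$ is a finite seminorm that vanishes on constant fields and satisfies $[(Mf_i)_i]\le\|M\|[f]$ for linear maps $M$, and that $[f]=O(\max_i\|f_i\|)$. All of these still hold.

For the upper bound, let $\mathcal N$ be the common kernel of the matrices in $\mathcal A$, and let $e_1,\dots,e_n$ be the standard basis. Fix $\eta>0$ with $\eta^2\sup_A\tr A\le\frac12$. If $f$ is admissible, so is the field $(f_i/\sqrt2,\ \eta e_i,\ l\,\Pi_{\mathcal N}e_i)$ for every $l$. Apply the definition of $B(v)$ to it. The resulting weights satisfy $\|a-p\|\le\sqrt v/\eta$, so they have a limit point as $l\to\infty$. The limit has at most $B(v)$ nonzero entries, satisfies $a-p\perp\mathcal N$, and has squared error at most $2v$ on $f$.

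For weights with $a-p\perp\mathcal N$, it suffices to consider fields whose coordinate functions are orthogonal to $\mathcal N$. The admissible Gram matrices of this kind form a compact convex set. The minimax theorem therefore gives a random vector with at most $B(v)$ nonzero entries and mean squared error at most $3v$ on every admissible field.

We remove its bias by the randomized telescoping of Rhee and Glynn~\cite{RG}. Let $a^{(j)}$ be such a vector at level $2^{-j}v$, and let $\beta_j$ be Bernoulli with mean $q_j=2^{-j(1+\nu)/2}$, all independent. Put
\[
a=a^{(0)}+\sum_{j\ge1}\frac{\beta_j}{q_j}\big(a^{(j)}-a^{(j-1)}\big).
\]
Almost surely the sum has finitely many nonzero terms. On an admissible field, term $j$ has $L^2$ norm $O(\sqrt{2^{-j}v/q_j})$, which is summable. So the estimator is unbiased and has variance $O(v)$. Its expected number of nonzero weights is at most $B(v)(1+2\Gamma\sum_jq_j2^{\nu j})=O(B(v))$.

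After rescaling $v$ by a constant, the proof of Theorem~\ref{thm:upper} gives error $\eps/2$ in an expected $O(I_b(\eps))$ rounds. All the weights can be drawn before training. Condition them on the number of rounds being at most twice its mean. This event has probability at least $\frac12$, so the expected error at most doubles.
\end{proof}

\section{Examples and Comparisons}\label{sec:examples}

\subsection{Evaluating the Formula}

\paragraph{Any fixed sampling rule.}
Suppose that a stratified estimator with batch size $b$ has variance at most $V>0$ on admissible fields. Averaging independent copies gives $\lceil B(v)/b\rceil\le1+V/v$, and hence
\[
I_b(\eps)\le\sqrt\kappa\log\frac\Delta\eps+\frac V{H\eps}.
\]
The same argument applies to any unbiased rule whose weights sum to one. Up to a constant, Theorem~\ref{thm:upper} is thus at least as strong as both theorems of~\cite{ZZ}, and as the bound of~\cite{GL} applied to the best such rule.

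\paragraph{Low-dimensional data.}
Take the Lipschitz model with one label and any dataset in $[0,1]^d$. Divide the cube into $k$ equal subcubes, and draw $\lceil k\varpi\rceil$ examples from each subcube of mass $\varpi$. This classical rule uses at most $2k$ examples and has variance at most $dL^2k^{-1-2/d}$. With constants depending on $d$, it gives
\[
T_b(\eps)=O\left(\sqrt\kappa\log\frac\Delta\eps+\frac{\kappa^{1/(d+2)}}b\Big(\frac{L^2}{H\eps}\Big)^{d/(d+2)}\right).
\]
The bounds for fixed strata grow like $1/\eps$ instead.

\paragraph{Bounded differences.}
Let $p_i=1/n$, and require only $\|f_i-f_j\|\le G$ for all pairs. Independent sampling gives $B(v)\le\lceil G^2/(2v)\rceil$. On the field $f_i=Ge_i/\sqrt2$, every affine combination of $k$ vectors has squared error at least $\frac{G^2}2(\frac1k-\frac1n)$. So $B(v)\asymp\min\{n,1+G^2/v\}$, and
\[
T_1(\eps)\asymp\int_\eps^\Delta\min\Big\{n\sqrt\kappa,\ \sqrt\kappa+\frac{G^2}{Hs}\Big\}\frac{ds}s .
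\]
This describes the whole transition from the stochastic rate $G^2/(H\eps)$ to the full-gradient rate $n\sqrt\kappa\log(1/\eps)$.

\subsection{Comparison with Stratified Sampling}

Theorem~\ref{thm:design} fails for stratified minibatches, however the strata and their sample sizes are chosen.

\begin{prop}
Let the dataset be $\{\pm1/\sqrt d\}^d$, with uniform weights, one label and $L=1$, where $d$ is a large multiple of $32$. There is $v>0$ such that every stratified estimator with variance at most $v$ on all admissible fields has batch size at least $B(v)\log_2(n)/640$.
\end{prop}

\begin{proof}
Let $k=\lceil\exp(d/7)\rceil$ and $v=2/(dk)$. The Walsh coefficients of an admissible field satisfy
\[
\sum_S|S|\,\|\hat f(S)\|^2=\frac14\sum_{j=1}^d\E\|f(\x)-f(\x^{(j)})\|^2\le1,
\]
where $\x^{(j)}$ is $\x$ with coordinate $j$ flipped. Let $U$ be spanned by the coefficients with $|S|\le d/32$. The usual binomial estimate gives $\dim U\le\exp(\frac d{32}(1+\log32))\le k$. Also $\E\dist(f(\x),U)^2\le32/d=16kv$. Thus~\eqref{eq:subspace} holds, and Lemma~\ref{lem:round} gives $B(v)\le40k$.

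Now apply a stratified estimator with batch size $b\le\frac12\exp(d/4)$ to the field $f(\x)=\x$. For a stratum of mass $\varpi$ and centroid $\mu$, Jensen's inequality gives
\[
\varpi\exp(d\|\mu\|^2)\le\E\exp(d\ip\mu\x)\le\exp(d\|\mu\|^2/2).
\]
So every stratum with $\varpi\ge\exp(-d/4)$ has variance $\varsigma^2=1-\|\mu\|^2\ge\frac12$. There are at most $b$ strata, so those with this property carry at least half of the mass. The variance of the estimator is therefore
\[
\sum_l\frac{\varpi_l^2\varsigma_l^2}{b_l}\ge\frac1b\Big(\sum_l\varpi_l\varsigma_l\Big)^2\ge\frac1{8b}.
\]
Variance at most $v$ thus requires $b\ge\min\{\frac12\exp(d/4),\,dk/16\}$. For large $d$ this minimum is $dk/16\ge dB(v)/640$, and $d=\log_2n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Zhao and Zhang, the single function $B$ determines the optimal convergence rate on each dataset and for each batch size, up to a universal constant. Unbiased minibatches with distributions fixed in advance attain this rate, so adaptive sampling, biased estimators and stored gradients cannot improve its order.

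The result counts oracle calls. It does not count the work of computing $B$ or the sampling distributions, and we report no experiments. The lower bound is a worst case over losses on the given dataset. It uses a large parameter dimension, and its components need not be convex or share the smoothness constant of $P$. With such additional assumptions on the components, variance reduction can be faster. Finding balanced minibatches at a cost close to that of clustering remains open.

\end{document}
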